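\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\bO}{\overline\Omega}

\begin{document}

\title[Tracking in the Keller--Segel logistic model]{Tracking mass-balanced cell dynamics in the $2D$ Keller--Segel logistic model from an arbitrarily small control domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the attractive or repulsive Keller--Segel system with quadratic logistic damping in a smooth bounded planar domain. The control acts only on the chemical equation, in an arbitrary nonempty open set. For an additive control, with no sign constraint on the chemical, we prove that the $L^2$ space-time closure of the attainable cell densities consists of all nonnegative functions that obey the balance of total mass. For a bilinear control, the same functions can be tracked approximately after a waiting time, if their initial mass is below a logistic bound. A waiting time is necessary whenever the uncontrolled region contains a disc. Finally, for a positive growth rate, a principal eigenvalue is the sharp threshold for the upper bound imposed on the bilinear control. Above it, one bounded control makes the population approach every mass-balanced evolution that starts with at most the carrying capacity. Below it, no control does so.
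\end{abstract}

\maketitle

\section{Introduction}

\subsection{The controlled model}
Throughout the paper, $\Omega\subset\mathbb R^2$ is a bounded connected open set with smooth boundary, $\Omega_c\subset\Omega$ is a nonempty open set, $Q_T=(0,T)\times\Omega$, and
\[
\kappa\ne0,\qquad \mu>0,\qquad r\in\mathbb R .
\]
The cell density $u$ and the chemical concentration $v$ solve
\begin{equation}\label{KS}
\left\{\begin{array}{l}
\partial_tu-\Delta u+\kappa\nabla\cdot(u\nabla v)=ru-\mu u^2,\\
\partial_tv-\Delta v+v=u+f\,v\,1_{\Omega_c},\\
\partial_nu=\partial_nv=0\ \text{ on }\partial\Omega,\qquad (u,v)(0)=(u_0,v_0).
\end{array}\right.
\end{equation}
We write $2+$ for an exponent slightly larger than $2$, and similarly $1+$. For \eqref{KS} we always assume
\begin{equation}\label{data}
u_0\in L^2(\Omega),\quad v_0\in W^{1+,2+}(\Omega),\quad u_0,v_0\ge0,\quad u_0\not\equiv0 .
\end{equation}
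Braz e Silva, Guill\'en-Gonz\'alez, Perusato and Rodr\'iguez-Bellido \cite{BGPR} proved that each $f\in L^{2+}((0,T)\times\Omega_c)$ produces a unique weak solution. They also obtained minimizers and an optimality system for the tracking functional
\[
J=\frac{\gamma_u}2\|u-u_d\|_{L^2(Q_T)}^2+\frac{\gamma_v}2\|v-v_d\|^2_{L^2(Q_T)}+\frac{\gamma_f}{2+}\|f\|_{L^{2+}}^{2+}.
\]
These results do not say how close the cells can get to $u_d$. We ask which evolutions $u_d$ can be followed, over a whole time interval and in all of $\Omega$, by acting only on the chemical and only in $\Omega_c$. We study this question for \eqref{KS} and for its additive version
\begin{equation}\label{KSa}
\left\{\begin{array}{l}
\partial_tu-\Delta u+\kappa\nabla\cdot(u\nabla v)=ru-\mu u^2,\\
\partial_tv-\Delta v+v=u+g\,1_{\Omega_c},\\
\partial_nu=\partial_nv=0\ \text{ on }\partial\Omega,\qquad (u,v)(0)=(u_0,v_0),
\end{array}\right.
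\end{equation}
in which $g$ and $v$ may change sign. Integrating the first equation over $\Omega$ gives one obvious constraint.

\begin{definition}\label{def}
A history with initial mass $m_0\ge0$ is a nonnegative function $u\in L^2(Q_T)$ such that
\[
\int_\Omega u(t)=m_u(t):=m_0+\int_0^t\!\!\int_\Omega(ru-\mu u^2)\qquad\text{for a.e. }t\in(0,T).
\]
These functions form a closed subset $\cH_T(m_0)$ of $L^2(Q_T)$.
\end{definition}

A history need not have any regularity. For example, let $E(t)\subset\Omega$ be a measurable family of sets of constant area, and let $a>0$ solve $a'=ra-\mu a^2$. Then $a(t)1_{E(t)}$ is a history. By the Cauchy--Schwarz inequality, every history satisfies $m_u(t)\le Y(t;m_0)$, where
\[
Y'=rY-\frac{\mu}{|\Omega|}Y^2,\qquad Y(0;m_0)=m_0 .
\]
If $r>0$ and $m_0>0$, then $Y(t;m_0)$ tends to the carrying capacity $m_\infty:=r|\Omega|/\mu$.

\subsection{Previous results}
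Optimal control of chemotaxis through the chemical goes back to Ryu and Yagi \cite{RY}. Bilinear controls are studied in \cite{GMR,BGPR}, and control through the sensitivity in \cite{SWY}. These papers concern existence and optimality conditions. The influence of the control and observation domains on the quality of tracking is explored numerically, in one dimension, in \cite{GPRT}.

Controllability results for chemotaxis concern the state at a final time. Chaves-Silva and Guerrero \cite{CG} proved local controllability to constant states with a control in the chemical equation. Local controllability to trajectories is treated in \cite{GZ,TZ}. Recently Tao and Yang \cite{TY} obtained global controllability to positive trajectories of a chemotaxis--fluid system, with boundary controls on the cells, the chemical and the fluid.

Tracking by localized controls is known for outputs of the heat equation, such as boundary traces or values along curves \cite{BZ,ABM}. The full state of the heat equation cannot be tracked in this way, since limits of solutions still solve the equation outside the control domain. For the Euler equations with finite-dimensional forces, a tracking result is proved in \cite{KNRT}. We know of no earlier result on tracking the full cell density with a localized control.

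Our proofs use several known ideas. Runge approximation for the heat equation is due to Jones \cite{Jones}; see also \cite{EGP}. Glass and Horsin \cite{GH} used Runge's theorem to move fluid particles. The functional in Lemma \ref{ent} is a general relative entropy in the sense of \cite{MMP}. Turning an additive control into a multiplicative one by dividing by the state is a standard device \cite{Kha}, and working near a large auxiliary solution is in the spirit of the return method \cite{Coron}. Lemma \ref{log} rests on a computation of Donsker and Varadhan \cite{DV}. The last step of Section \ref{sec:wait} is the eigenfunction argument of Loh\'eac, Tr\'elat and Zuazua \cite{LTZ}.

\subsection{Main contributions of the paper}
For the additive system, the mass balance is the only constraint that survives approximation.

\begin{theorem}\label{T1}
Let $u_0\in L^2(\Omega)$ be nonnegative with $m_0=\int_\Omega u_0>0$, and let $v_0\in H^1(\Omega)$. Let $T>0$ and $u_d\in\cH_T(m_0)$. Let $v_d:Q_T\to\mathbb R$ be measurable, let $v_1\in L^2(\Omega)$, and let $u_1\in L^1(\Omega)$ be nonnegative with $\int_\Omega u_1=m_{u_d}(T)$. For every $\varepsilon>0$ there is $g\in C_c^\infty((0,T)\times\Omega_c)$ such that the solution of \eqref{KSa} satisfies
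\begin{gather*}
\|u-u_d\|_{L^2(Q_T)}<\varepsilon,\qquad \big|\{|v-v_d|>\varepsilon\}\big|<\varepsilon,\\
\|u(T)-u_1\|_{L^1(\Omega)}+\|v(T)-v_1\|_{L^2(\Omega)}<\varepsilon .
\end{gather*}
In particular, the closure in $L^2(Q_T)$ of the cell densities attainable in \eqref{KSa} is exactly $\cH_T(m_0)$. It depends neither on $\Omega_c$ nor on $\kappa\ne0$.
\end{theorem}

In the bilinear system the chemical stays nonnegative. Tracking is then still possible, but only after a delay.

\begin{theorem}\label{T2}
\emph{(i)} There is a time $T_*$, depending only on $\Omega$ and $\Omega_c$, with the following property. For all data \eqref{data} there is $m_*>0$ such that, whenever
\[
T_0>T_*,\quad T>0,\quad 0<m\le Y(T_0-T_*;m_*),\quad u_d\in\cH_T(m),\quad\varepsilon>0,
\]
some $f\in L^\infty((0,T_0+T)\times\Omega_c)$ gives a solution of \eqref{KS} with
\[
\|u(T_0+\cdot)-u_d\|_{L^2(Q_T)}<\varepsilon .
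\]
If $r>0$, every $m\in(0,m_\infty)$ is therefore allowed once $T_0$ is large.

\emph{(ii)} Suppose that $\Omega\setminus\Omega_c$ contains an open disc $D$ of radius $R$, and let $D'$ be the concentric disc of radius $R/2$. Let $0\le T_0<R^2/15$ and $T>0$, and let $u_d=a(t)1_{D'}$ be a history with $a>0$. Then, for all data \eqref{data},
\[
\inf_{f\in L^{2+}}\|u(T_0+\cdot)-u_d\|_{L^2(Q_T)}>0 .
\]
\end{theorem}

The controls in Theorem \ref{T2}(i) are not bounded uniformly in $\varepsilon$. On an infinite horizon a fixed bound is enough, and the critical upper bound is the principal eigenvalue
\[
M_*:=\inf\Big\{\int_\Omega(|\nabla\phi|^2+\phi^2)\ :\ \phi\in H^1(\Omega),\ \int_{\Omega_c}\phi^2=1\Big\}\ \ge 1 .
\]
For a global solution, let $\omega_T(u)$ be the set of all limits in $L^2(Q_T)$ of sequences $u(t_k+\cdot)$ with $t_k\to\infty$.

\begin{theorem}\label{T3}
Let $r>0$ and assume \eqref{data}.

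\emph{(i)} If $M>M_*$, there is $f\in L^\infty((0,\infty)\times\Omega_c)$ with $f\le M$ such that the solution of \eqref{KS} satisfies
\[
\omega_T(u)=\bigcup_{0\le m\le m_\infty}\cH_T(m)\qquad\text{for every }T>0 .
\]
The lower bound of $f$ depends only on $M$, $\Omega$ and $\Omega_c$.

\emph{(ii)} If $M<M_*$, there is $C$, independent of the data and of $T$, such that for every control $f\le M$ that is in $L^{2+}$ on bounded time intervals,
\[
\iint_{Q_T}|\nabla\log(1+u_d)|^2\le C(1+T)\qquad\text{for all }u_d\in\omega_T(u).
\]
In particular, $\omega_T(u)$ contains no history $a(t)1_E$ with $a>0$ and $0<|E|<|\Omega|$.
\end{theorem}

\begin{remark}
Take $\gamma_v=0$, impose no constraint on $f$, and observe $u$ on $(T_0,T_0+T)$. Then $\inf J\to0$ as $\gamma_f\to0$ for every target in Theorem \ref{T2}(i), however small $\Omega_c$ is. The signals that we construct are very large, so we make no claim about $\|v-v_d\|_{L^2(Q_T)}$. We do not determine the cost of tracking, the optimal waiting time, or the behavior at $M=M_*$.
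\end{remark}

The key step is to reset the chemical in all of $\Omega$ while hardly changing the cells. Runge approximation lets us deposit the chemical on a fine lattice of small discs, through a thin connected set issuing from $\Omega_c$. We have no estimate for the signal inside that set. However, the set contains few cells, and the logistic term turns a small loss of mass into a small error in $L^2(Q_T)$. Diffusion then spreads the deposit before the other cells have time to travel. For the bilinear system we first build a large, spatially constant background of chemical. The cells do not feel it, and it makes $f=g/v$ small.

Section \ref{sec:pre} collects the tools. Sections \ref{sec:T1}, \ref{sec:T2} and \ref{sec:T3} prove the three theorems in order.

\section{Preliminary results}\label{sec:pre}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_p$ for that of $L^p(\Omega)$. We set $\cL=\partial_t-\Delta+1$ and $S(t)=e^{t(\Delta-1)}$, with Neumann conditions unless otherwise stated. As in \cite{BGPR}, $W_2=L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$. The first equation of \eqref{KS}, with zero flux on $\partial\Omega$, is called the \emph{cell equation with potential $v$}. A \emph{regular state} is a pair $(u_0,v_0)\in C(\bO)\times W^{1,\infty}(\Omega)$ with $\min u_0>0$.

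For any potential, the mass $m(t)=\int_\Omega u(t)$ satisfies $m'=rm-\mu\|u\|^2$. Hence
\begin{equation}\label{mass}
m(t)+\mu\int_0^t\|u\|^2\le e^{|r|t}m(0).
\end{equation}
Testing with $y-\Delta y$ gives
\begin{equation}\label{H1}
\frac d{dt}\|y\|_{H^1}^2+\|y\|_{H^1}^2\le\|\cL y\|^2 .
\end{equation}
The following well-posedness facts are standard.

\begin{lemma}\label{wp}
Let $(u_0,v_0)$ be as in Theorem \ref{T1} and let $g$ be bounded. Then \eqref{KSa} has a unique solution with $0\le u\in W_2$ and $v\in C([0,T];H^1)\cap L^2(0,T;H^2)$. Moreover:
\begin{enumerate}
\item[(a)] For $0<\delta\le t\le T$ one has $\|u(t)\|_{C^\gamma}+\|v(t)\|_{C^{1+\gamma}}\le C$ and $u(t)\ge m(t)/C$. The constants $C,\gamma>0$ depend on the data only through a bound for $\|u_0\|+\|v_0\|_{H^1}+\sup|g|$.
\item[(b)] If the initial state is regular, then $u$ is continuous and positive on $\overline{Q_T}$, and $v\in L^\infty(0,T;W^{1,\infty})$.
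\item[(c)] If $g=0$, the solution is smooth for $t>0$. If also $v_0\ge0$, then $\min v(t)>0$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Existence, uniqueness and a bound for $u$ in $L^\infty(0,T;L^2)$ follow from the estimates of \cite[Section 3]{BGPR}, with the bounded function $g$ in place of $fv$. The smoothing estimates for the Neumann heat semigroup \cite[Lemma 1.3]{Win} then bound, in turn, $\nabla v$ in every $L^q$ with $q<\infty$, $u$ in $L^\infty$, and $v$ in $C^{1+\gamma}$, for positive times. For a regular state, $u$ and $\nabla v$ are bounded up to $t=0$. The cell equation is now a linear equation in divergence form with bounded coefficients. H\"older estimates, Harnack's inequality (up to the boundary, by reflection), Schauder theory and the maximum principle \cite{Lie} give the remaining assertions.
\end{proof}

Suppose that a solution of \eqref{KSa} with data \eqref{data} has $v\ge0$, and that $v$ is bounded away from zero on the support of $g$. By uniqueness, it is the weak solution of \eqref{KS} with the bounded control $f=g/v$.

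We compare densities by means of
\[
\cE(u,b)=\int_\Omega e(u,b),\qquad e(u,b)=\frac{(u-b)^2}{u+b}.
\]
Clearly
\begin{equation}\label{EL1}
\cE(u,b)\le\|u-b\|_1,\qquad \|u-b\|_1^2\le\cE(u,b)\int_\Omega(u+b).
\end{equation}

\begin{lemma}\label{ent}
Let $u,b\in W_2\cap C(\overline{Q_T})$ with $u>0$ and $b\ge0$. Assume that $u$ solves the cell equation with potential $v\in L^\infty(0,T;W^{1,\infty})$. Assume that $\partial_tb=\nabla\cdot(\nabla b-bX)+F$ with zero flux, where $\sqrt b\,X$ is bounded. If $F=0$, then
\begin{equation}\label{ent1}
\frac d{dt}\cE(u,b)+\mu\|u\|^2\le2\int_\Omega b\,|X-\kappa\nabla v|^2+3|r|\int_\Omega u+4\mu\|b\|^2 .
\end{equation}
If $F=rb-\mu b^2$, then
\begin{equation}\label{ent2}
\frac d{dt}\cE(u,b)+\mu\|u-b\|^2\le2\int_\Omega b\,|X-\kappa\nabla v|^2+r\,\cE(u,b).
\end{equation}
\end{lemma}

\begin{proof}
We have $e_u=1-4b^2/(u+b)^2$ and $e_b=1-4u^2/(u+b)^2$. With $\xi=b\nabla u-u\nabla b$, this gives $\nabla e_u=8b\xi/(u+b)^3$ and $\nabla e_b=-8u\xi/(u+b)^3$. Test the two equations with $e_u$ and $e_b$ and add. The fluxes contribute
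\[
-8\int_\Omega\frac{|\xi|^2+ub\,\xi\cdot(X-\kappa\nabla v)}{(u+b)^3}\le2\int_\Omega\frac{u^2b^2}{(u+b)^3}|X-\kappa\nabla v|^2,
\]
and $u^2b^2/(u+b)^3\le b$. For the reaction term in \eqref{ent1}, use $|e_u|\le3$ and $u^2e_u\ge u^2-4b^2$. For \eqref{ent2}, use $ue_u+be_b=e$ and
\[
u^2e_u+b^2e_b=u^2+b^2-\frac{8u^2b^2}{(u+b)^2}\ge(u-b)^2 .\qedhere
\]
\end{proof}

The weight on the right of \eqref{ent1} is $b$ and not $u$. Thus no information on $v$ is needed where $b$ vanishes.

\begin{lemma}\label{stab}
Let $u,\bar u\in W_2\cap C(\overline{Q_T})$ be positive solutions of the cell equation with potentials $v,\bar v\in L^\infty(0,T;W^{1,\infty})$. Write $v-\bar v=y+z$, where $\cL y=u-\bar u$ and $y(0)=0$. Then
\[
\sup_{[0,T]}\big(\cE(u,\bar u)+\|y\|_{H^1}^2\big)+\int_0^T\|u-\bar u\|^2\le C\Big(\cE(u(0),\bar u(0))+\int_0^T\|\nabla z\|^2\Big),
\]
where $C$ depends only on $T$, $\sup\bar u$ and the coefficients. In particular, fix a bounded $g$ and let regular states converge in $L^1\times L^2$ to a regular state. Then the solutions of \eqref{KSa} converge in $C([0,T];L^1\times L^2)$, and their densities converge in $L^2(Q_T)$.
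\end{lemma}

\begin{proof}
Let $\Phi=\cE(u,\bar u)+\frac\mu2\|y\|_{H^1}^2$. By \eqref{ent2} and \eqref{H1},
\[
\Phi'+\frac\mu2\|u-\bar u\|^2\le C\Phi+C\|\nabla z\|^2 ,
\]
and Gronwall's lemma applies. For the last assertion, $z=S(t)(v(0)-\bar v(0))$, so $\int_0^T\|\nabla z\|^2\le\|v(0)-\bar v(0)\|^2$. Now use \eqref{EL1} and \eqref{mass}.
\end{proof}

We also need two facts about the linear heat equation.

\begin{lemma}[Runge approximation]\label{runge}
Let $U\subset\Omega$ be a connected open set that meets $\Omega_c$, and let $\psi\in L^2(\Omega)$ vanish outside $U$. For all $\tau,\varepsilon>0$ there is $g\in C_c^\infty((0,\tau)\times\Omega_c)$ such that the solution of $\cL\theta=g$, $\theta(0)=0$ satisfies
\[
\|\theta(\tau)-\psi\|^2+\int_0^\tau\!\!\int_{\Omega\setminus U}|\nabla\theta|^2\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $(\varphi_\tau,G)\in L^2(\Omega)\times L^2((0,\tau)\times(\Omega\setminus U))^2$ be orthogonal to all the pairs $(\theta(\tau),\nabla\theta)$. Let $\varphi\in W_2$ solve
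\[
-\langle\partial_t\varphi,\phi\rangle+(\varphi,\phi)_{H^1}=\int_{\Omega\setminus U}G\cdot\nabla\phi\quad(\phi\in H^1(\Omega)),\qquad\varphi(\tau)=\varphi_\tau .
\]
By duality, $\iint g\varphi=0$ for every $g$. So $\varphi=0$ in $(0,\tau)\times\Omega_c$. In $(0,\tau)\times U$ we have $-\partial_t\varphi-\Delta\varphi+\varphi=0$, so $\varphi$ is analytic in $x$ there. Since $U$ is connected, $\varphi$ vanishes in $(0,\tau)\times U$. Hence $\varphi_\tau=0$ in $U$, and $(\varphi_\tau,G)$ is orthogonal to $(\psi,0)$. Therefore $(\psi,0)$ lies in the closure of the set of pairs $(\theta(\tau),\nabla\theta)$.
\end{proof}

\begin{lemma}\label{heat}
There is $\ell_0=\ell_0(\Omega,\Omega_c)\ge3$ with the following property. For every nonnegative $Z_0\in L^2(\Omega)$ with mean value $K$, there is $Z\in C^\infty((0,\infty)\times\bO)$ such that $\partial_nZ=0$, $\partial_tZ=\Delta Z$ outside $\Omega_c$, and
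\begin{gather*}
Z=e^{t\Delta}Z_0\ \text{ for }t\le\ell_0-1,\qquad Z=K\ \text{ for }t\ge\ell_0,\\
|Z-K|+|\partial_tZ|+|\Delta Z|\le K/2\ \text{ for }t\ge\ell_0-1 .
\end{gather*}
\end{lemma}

\begin{proof}
Let $z=e^{t\Delta}Z_0-K$. Since $\|Z_0\|_1=K|\Omega|$, we have $d:=\|z(\ell_0-2)\|\le Ce^{-c\ell_0}K$. Fix a disc $B\Subset\Omega_c$. The Neumann heat equation is null controllable from $B$ in time one, with an $L^2$ control bounded by a constant times the $L^2$ norm of the initial state \cite{FI}. So there is a controlled solution $\hat z$ that equals $z$ for $t\le\ell_0-1$ and $0$ for $t\ge\ell_0$, with a control of norm at most $Cd$.

Take $\chi\in C_c^\infty(\Omega_c)$ equal to $1$ near $\overline B$. Take a smooth $\alpha(t)$ equal to $1$ for $t\le\ell_0-1$ and to $0$ for $t\ge\ell_0$. Put $Z=K+(1-\chi)\hat z+\chi\alpha z$. By parabolic regularity away from $\overline B$, the function $Z$ is smooth, and the $C^2$ norm of $Z-K$ on $\{t\ge\ell_0-1\}$ is at most $Cd$. It remains to take $\ell_0$ large.
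\end{proof}

\section{Proof of Theorem \ref{T1}}\label{sec:T1}

\subsection{Resetting the chemical}

\begin{lemma}\label{reset}
Let $(u_0,v_0)$ be a regular state, $v_1\in L^2(\Omega)$ and $\varepsilon>0$. There are $t_*\in(0,\varepsilon)$ and $g\in C_c^\infty((0,t_*)\times\Omega_c)$ such that the solution of \eqref{KSa} satisfies
\[
\|u(t_*)-u_0\|_1+\|v(t_*)-v_1\|+\int_0^{t_*}\|u\|^2<\varepsilon .
\]
\end{lemma}

\begin{proof}
By density we may assume that $\psi:=v_1-v_0\in C_c^\infty(\Omega)$. We choose four parameters $\eta,s,h,\tau\in(0,1/2)$, in this order, each small in terms of the preceding ones. We set $t_*=\tau+s$. Constants $C$ are independent of the four parameters and of $g$. Constants $C_\eta$ may also depend on $\eta$.

Write $v=w+\theta$, where $\cL w=u$, $w(0)=v_0$ and $\cL\theta=g$, $\theta(0)=0$. By \eqref{mass}, \eqref{H1} and Duhamel's formula, for every control and every $t\le1$,
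\begin{equation}\label{wb}
\int_\Omega u(t)+\|w(t)\|_{H^1}\le C,\qquad\|w(t)-S(t)v_0\|\le C\sqrt t .
\end{equation}

\textbf{Step 1:} A thin connected set.

Let $P$ be a smooth $\mathbb Z^2$-periodic function with mean value $1$, supported in the discs of radius $\eta$ centered at the points of $\mathbb Z^2$. Put $\psi_h(x)=\psi(x)P(x/h)$. For small $h$, the support of $\psi_h$ is covered by finitely many closed discs of radius $\eta h$ contained in $\Omega$, with total area at most $\pi\eta^2|\Omega|$. Join each of them to a fixed point of $\Omega_c$ by a polygonal line in $\Omega$. A thin neighborhood $U$ of the resulting compact set is connected, meets $\Omega_c$, contains $\operatorname{supp}\psi_h$, and satisfies $|\overline U|\le4\eta^2|\Omega|$. Since $u_0$ is bounded, there is $\zeta\in C^\infty(\bO)$ with
\[
\zeta=0\ \text{ in }U,\qquad\|u_0-\zeta^2\|_1\le C\eta^2 .
\]
Neither $U$ nor $\zeta$ depends on $\tau$.

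\textbf{Step 2:} Deposit of the chemical during $(0,\tau)$.

By Lemma \ref{runge}, choose $g\in C_c^\infty((0,\tau)\times\Omega_c)$ with
\begin{equation}\label{dep}
\|\theta(\tau)-\psi_h\|^2+\int_0^\tau\!\!\int_{\Omega\setminus U}|\nabla\theta|^2\le\tau .
\end{equation}
Apply \eqref{ent1} with the stationary function $b=\zeta^2$, taking $X=2\nabla\zeta/\zeta$ where $\zeta\neq0$ and $X=0$ elsewhere. We have
\[
b\,|X-\kappa\nabla v|^2\le|2\nabla\zeta-\kappa\zeta\nabla w-\kappa\zeta\nabla\theta|^2 .
\]
Since $\zeta=0$ in $U$, \eqref{wb} and \eqref{dep} show that the integral over $(0,\tau)$ of the right side of \eqref{ent1} is at most $C(\zeta)\tau$. For small $\tau$ we obtain $\cE(u(\tau),\zeta^2)+\mu\int_0^\tau\|u\|^2\le C\eta^2$. By \eqref{EL1},
\begin{equation}\label{st2}
\|u(\tau)-u_0\|_1+\int_0^\tau\|u\|^2\le C\eta .
\end{equation}

\textbf{Step 3:} Spreading of the deposit during $(\tau,\tau+s)$.

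The control is now zero. Let $p$ be the periodic solution of the heat equation with $p(0)=P-1$, and set $\vartheta(t,x)=\psi(x)\,p(t/h^2,x/h)$. Since $p$ has mean zero,
\begin{equation}\label{osc}
\|\nabla^j\vartheta(t)\|_\infty\le C_\eta h^{-j}e^{-t/h^2}\quad(j=0,1,2),\qquad\|\cL\vartheta(t)\|_\infty\le C_\eta h^{-1}e^{-t/h^2}.
\end{equation}
The remainder $z(t)=\theta(\tau+t)-S(t)\psi-\vartheta(t)$ satisfies $\cL z=-\cL\vartheta$ and $\|z(0)\|^2\le\tau$. The energy estimate gives
\begin{equation}\label{zb}
\sup_{[0,s]}\|z\|^2+\int_0^s\|\nabla z\|^2\le C\tau+C_\eta h^2 .
\end{equation}

Let $b$ solve $\partial_tb=\Delta b-\kappa\nabla\cdot(b\nabla\vartheta)$ with $\partial_nb=0$ and $b(0)=u_0$. By \eqref{osc}, $\int_0^\infty\|\Delta\vartheta\|_\infty\le C_\eta$. The maximum principle therefore gives $0<b\le C_\eta$. Duhamel's formula then yields
\begin{equation}\label{bb}
\|b(s)-e^{s\Delta}u_0\|\le C_\eta\int_0^s(s-t)^{-1/2}h^{-1}e^{-t/h^2}\,dt\le C_\eta hs^{-1/2}.
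\end{equation}
Apply \eqref{ent1} to $u(\tau+\cdot)$ and $b$, with $X=\kappa\nabla\vartheta$. Here
\[
v(\tau+t)-\vartheta(t)=w(\tau+t)+S(t)\psi+z(t).
\]
From \eqref{wb}, \eqref{st2} and \eqref{zb} we get
\begin{equation}\label{st3}
\cE(u(t_*),b(s))+\mu\int_\tau^{t_*}\|u\|^2\le C\eta+C_\eta(s+h^2+\tau).
\end{equation}

\textbf{Step 4:} Conclusion.

The function $b$ has the same mass as $u_0$. With the stated order of the parameters, \eqref{st2}, \eqref{bb}, \eqref{st3} and \eqref{EL1} give
\[
\|u(t_*)-u_0\|_1+\int_0^{t_*}\|u\|^2\le C\sqrt\eta .
\]
Finally,
\[
v(t_*)-v_1=(w(t_*)-v_0)+(S(s)\psi-\psi)+\vartheta(s)+z(s).
\]
Each term is as small as we wish in $L^2(\Omega)$, by \eqref{wb}, \eqref{osc} and \eqref{zb}.
\end{proof}

\subsection{Emulation of an arbitrary potential}

\begin{lemma}\label{emul}
Let $(u_0,v_0)$ be a regular state and $\bar v\in C([0,T];C^1(\bO))$. Let $\bar u$ solve the cell equation with potential $\bar v$ and $\bar u(0)=u_0$. There are $g_k\in C_c^\infty((0,T)\times\Omega_c)$ such that the solutions of \eqref{KSa} satisfy $u_k\to\bar u$ in $L^2(Q_T)$, $v_k\to\bar v$ in measure on $Q_T$, and $(u_k,v_k)(T)\to(\bar u,\bar v)(T)$ in $L^1\times L^2$.
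\end{lemma}

\begin{proof}
\textbf{Step 1:} Uncontrolled solutions with jumps in the chemical.

Let $\cL\bar w=\bar u$, $\bar w(0)=v_0$, and put $\bar\theta=\bar v-\bar w$. Then $\bar\theta\in C([0,T];H^1)$, with values in $W^{1,\infty}$. For $t_j=jT/N$ set
\[
\theta^N(t)=S(t-t_j)\bar\theta(t_j)\qquad\text{on }[t_j,t_{j+1}),
\]
using the left limit at $t=T$. Since $\bar\theta([0,T])$ is compact in $H^1$, we have $\theta^N\to\bar\theta$ in $H^1$, uniformly in time.

Let $u^N$ solve the cell equation with potential $v^N=w^N+\theta^N$, where $\cL w^N=u^N$ and $(u^N,w^N)(0)=(u_0,v_0)$. On each $[t_j,t_{j+1})$, the pair $(u^N,v^N)$ is an uncontrolled solution of \eqref{KSa} issued from a regular state, so it is well defined. At the times $t_j$ only $v^N$ jumps. Apply Lemma \ref{stab} with $z=\theta^N-\bar\theta$. It shows that $u^N\to\bar u$ in $L^2(Q_T)$, and that $(u^N,v^N)\to(\bar u,\bar v)$ in $L^1\times H^1$ uniformly in time. It is therefore enough to approximate $(u^N,v^N)$ for fixed $N$.

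\textbf{Step 2:} Removal of the jumps.

We argue by induction on $j$. Suppose that $g_k$ has been defined on $[0,t_j]$ and that $u_k(t_j)\to u^N(t_j)$ in $L^1$. Apply Lemma \ref{reset} to the regular state $(u_k,v_k)(t_j)$, with $v_1=v^N(t_j)$ and $\varepsilon=1/k$. After a time $s_k\to0$ we obtain
\[
(u_k,v_k)(t_j+s_k)\to(u^N,v^N)(t_j)\ \text{ in }L^1\times L^2,\qquad\int_{t_j}^{t_j+s_k}\|u_k\|^2\to0 .
\]
Set $g_k=0$ on $[t_j+s_k,t_{j+1}]$. By Lemma \ref{stab} and the continuity in time of $(u^N,v^N)$, on $(t_j,t_{j+1})\times\Omega$ we have $u_k\to u^N$ in $L^2$ and $v_k\to v^N$ in measure. Also $(u_k,v_k)(t_{j+1})$ converges in $L^1\times L^2$ to the left limit of $(u^N,v^N)$ at $t_{j+1}$. This completes the induction.
\end{proof}

\subsection{End of the proof}\label{sec:end}

\textbf{Step 1:} Reduction to smooth histories.

Let $m=m_{u_d}$. If $m$ vanishes at some time, it stays zero afterwards, and $u_1=0$. In that case choose $t'$ slightly smaller than the first zero of $m$. Replace $u_d$ after $t'$ by the spatially constant history with mass $m(t')$ at time $t'$, and replace $u_1$ by the final value of that history. These changes are arbitrarily small. So we may assume that $m>0$ on $[0,T]$.

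The profile $\rho=u_d/m\in L^2(Q_T)$ has integral $1$ at almost every time, and the mass balance becomes the linear equation
\begin{equation}\label{shape}
(1/m)'+r/m=\mu\|\rho\|^2,\qquad m(0)=m_0 .
\end{equation}
Conversely, every such profile and every $m_0>0$ determine a history through \eqref{shape}. This history depends continuously on $(\rho,m_0)\in L^2(Q_T)\times(0,\infty)$, and so does $m\in C([0,T])$.

Let $u^0$ be the uncontrolled density. We can choose a small $\delta>0$ and a profile $\bar\rho$ that equals $u^0/\int_\Omega u^0$ on $(0,\delta]$ and is smooth and positive on $[\delta,T]\times\bO$, with $\partial_n\bar\rho=0$. We can also require $\bar\rho$ to be close to $\rho$ in $L^2(Q_T)$, and $\bar\rho(T)$ to be close to $u_1/m(T)$ in $L^1$. Indeed, it suffices to regularize with $e^{\sigma\Delta}$ in space, mollify in time, and take convex combinations on short intervals near $\delta$ and $T$.

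The corresponding history $\bar u$ equals $u^0$ on $(0,\delta]$. It is close to $u_d$, and $\bar u(T)$ is close to $u_1$. We set $g=0$ on $(0,\delta)$ and work on $[\delta,T]$, where the initial state is regular.

\textbf{Step 2:} Choice of the potential.

For each $t\in[\delta,T]$, let $\bar v(t)$ be the solution with mean zero of
\[
\kappa\nabla\cdot(\bar u\nabla\bar v)=\Delta\bar u-\partial_t\bar u+r\bar u-\mu\bar u^2,\qquad\partial_n\bar v=0 .
\]
The solvability condition for this problem is exactly the mass balance. Thus $\bar v$ is smooth, and $\bar u$ solves the cell equation with potential $\bar v$.

We may assume that $v_d$ and $v_1$ are smooth. Let $\alpha$ be a smooth $1$-periodic function with mean value $1$, supported in an arbitrarily small fraction of the period. Put
\[
v^j=v_d+\alpha(jt)(\bar v-v_d).
\]
Modify $v^j$ on $[T-1/j,T]$ by linear interpolation, so that $v^j(T)=v_1$. Then $v^j=v_d$ outside a set of small measure. The potentials $v^j$ are bounded in $C([\delta,T];C^1(\bO))$, and $\nabla v^j\rightharpoonup\nabla\bar v$ weakly-$*$.

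Let $u^j$ solve the cell equation with potential $v^j$ and $u^j(\delta)=\bar u(\delta)$. These functions are bounded in $W_2$ and in a H\"older space. Every uniform limit of them solves the cell equation with potential $\bar v$. By uniqueness, $u^j\to\bar u$ uniformly. Lemma \ref{emul}, applied to $(u^j,v^j)$ with $j$ large, gives the required control.

Finally, every attainable density lies in the closed set $\cH_T(m_0)$. This proves Theorem \ref{T1}. \qed

\section{Proof of Theorem \ref{T2}}\label{sec:T2}

\subsection{A large background of chemical}
Adding $Ae^{-t}$ to $v$ maps solutions of \eqref{KSa} to solutions. We want $A$ to be much larger than the control $g$ given by Theorem \ref{T1}. But $g$ depends on the state reached while the background is built, and that state depends on $A$. The next lemma breaks this circle by compactness.

\begin{lemma}\label{transfer}
Let $(u_k,w_k)$ solve \eqref{KSa} on $[-1,0]$, with regular initial states and uniformly bounded controls. Assume that $\int_\Omega u_k(-1)+\|w_k(-1)\|_{H^1}$ is bounded and that $\int_\Omega u_k(0)\to m_*>0$. Let $A_k\to\infty$. Let $T_1,T,\varepsilon>0$, $0<m\le Y(T_1;m_*)$ and $u_d\in\cH_T(m)$.

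Then, for some $k$, there is a control $|f|\le1$ such that the solution of \eqref{KS} issued from $(u_k(0),A_k+w_k(0))$ satisfies $v\ge1$ on $[0,T_1+T]$ and $\|u(T_1+\cdot)-u_d\|_{L^2(Q_T)}<\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{mass} and \eqref{H1}, for each $k$ there is a time in $(-1,-1/2)$ at which $\|u_k\|+\|w_k\|_{H^1}\le C$. By Lemma \ref{wp}(a), a subsequence of $(u_k,w_k)(0)$ converges in $C(\bO)\times C^1(\bO)$ to a regular state $(u_*,w_*)$ of mass $m_*$.

Consider the histories $a(t)1_E$ with initial mass $m_*$. As $|E|$ ranges over $(0,|\Omega|]$, their mass at time $T_1$ takes every value in $(0,Y(T_1;m_*)]$. Choose the one with final mass $m$ and continue it by $u_d$. This gives an element of $\cH_{T_1+T}(m_*)$. By Theorem \ref{T1}, some control $g$ tracks it from $(u_*,w_*)$ with error less than $\varepsilon/2$.

Let $(\tilde u_k,\tilde w_k)$ solve \eqref{KSa} with this fixed $g$, starting from $(u_k,w_k)(0)$. By Lemma \ref{stab}, its tracking error is less than $\varepsilon$ for large $k$. By the maximum principle, $\tilde w_k\ge-C$ uniformly in $k$. Hence $v=A_ke^{-t}+\tilde w_k\ge1+\sup|g|$ on $[0,T_1+T]$ for large $k$. The pair $(\tilde u_k,v)$ solves \eqref{KS} with $f=g/v$.
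\end{proof}

We must also keep the population alive while the background is built.

\begin{lemma}\label{log}
Let $B\Subset\Omega$ be a disc, let $\zeta,\Psi\in C_c^\infty(B)$, and assume that $\sigma=\zeta^2e^{\kappa\Psi}$ has integral $1$. Let $(u,v)$ solve \eqref{KSa} from a regular state, and suppose that $\nabla v=\nabla w+\nabla\Psi$ in $B$. Then
\[
\frac d{dt}\int_\Omega\sigma\log u\ge r-2\int_\Omega e^{\kappa\Psi}|\nabla\zeta|^2-C\Big(\|\nabla w\|^2+\int_\Omega u\Big),
\]
where $C$ depends only on $\kappa$, $\mu$ and $\sup\sigma$.
\end{lemma}

\begin{proof}
Testing the cell equation with $\sigma/u$ gives
\[
\frac d{dt}\int_\Omega\sigma\log u=\int_{\{\sigma>0\}}\sigma(\nabla\log u-\nabla\log\sigma)\cdot(\nabla\log u-\kappa\nabla v)+r-\mu\int_\Omega\sigma u .
\]
By completing the square, the first integrand on the right is at least
\[
-\tfrac14\sigma|\nabla\log\sigma-\kappa\nabla v|^2=-\tfrac14e^{\kappa\Psi}|2\nabla\zeta-\kappa\zeta\nabla w|^2 .
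\]
The claim follows.
\end{proof}

\subsection{Proof of part (i)}
Let $\phi\in C_c^\infty(\Omega_c)$ be nonnegative with mean value $1$. Set $Z=0$ on $[0,1]$ and $Z=(t-1)\phi$ on $[1,2]$, and continue $Z$ by Lemma \ref{heat}. Then $Z\ge0$, and $Z=1$ for $t\ge\ell_0+2$. Put $T_*=\ell_0+3$.

Take a disc $B\Subset\Omega_c$ with center $x_0$, and $\chi\in C_c^\infty(\Omega_c)$ with $0\le\chi\le1$ and $\chi=1$ in $B$. The function
\[
\Theta=e^{-t}\big((1-\chi)Z+\chi Z(t,x_0)\big)
\]
is nonnegative and spatially constant in $B$. It equals $e^{-t}$ on $[T_*-1,T_*]$. Moreover, $\cL\Theta$ is bounded and vanishes outside $[1,T_*]\times\Omega_c$.

Let $(u_k,v_k)$ solve \eqref{KSa} with $g=k\cL\Theta$. Then $v_k=w_k+k\Theta$ with $\cL w_k=u_k$. The state at $t=1$ is regular and independent of $k$, and $\min w_k(1)>0$ by Lemma \ref{wp}(c). Hence $v_k\ge w_k\ge c>0$ on $[1,T_*]$. So $(u_k,v_k)$ solves \eqref{KS} with the bounded control $k\cL\Theta/v_k$.

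By \eqref{mass} and \eqref{H1}, $\int_\Omega u_k+\|w_k\|_{H^1}\le C$ on $[1,T_*]$, uniformly in $k$. Lemma \ref{log} with $\Psi=0$ gives $\int_\Omega\sigma\log u_k(T_*)\ge-C$. By Jensen's inequality, the mass of $u_k(T_*)$ is bounded away from zero. Along a subsequence it tends to some $m_*>0$. Now apply Lemma \ref{transfer} on $[T_*-1,T_*]$, with $A_k=ke^{-T_*}$ and $T_1=T_0-T_*$. \qed

\subsection{Proof of part (ii)}\label{sec:wait}
Take the center of $D$ as the origin. Put $t_1=T_0$ and fix $t_2\in(t_1,T_0+T)$ with $t_2<R^2/15$. Shift the time variable in $u_d$. Suppose, for a contradiction, that solutions $(u_k,v_k)$ of \eqref{KS} satisfy $u_k\to u_d$ in $L^2(\mathcal O)$, where $\mathcal O=(t_1,t_2)\times D$.

Let $w_k$ solve $\cL w_k=u_k$ in $D$, with $w_k(0)=v_0$ and zero Dirichlet data. By \eqref{mass}, $w_k$ is bounded in $L^2(0,t_2;H^1(D))$. Set $\theta_k=e^t(v_k-w_k)$, extended by zero for $t<0$. This function solves the heat equation in $(-\infty,t_2)\times D$. It is nonnegative, because $v_k\ge0$ on $\partial D$.

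\textbf{Step 1:} $\theta_k\to\infty$ locally uniformly in $\mathcal O$.

Otherwise, by Harnack's inequality, a subsequence is locally bounded in $(-\infty,t')\times D$ for some $t'>t_1$. Then $\nabla v_k$ is locally bounded in $L^2$ on $(t_1,t')\times D$. Let $V$ be a weak limit. The cell equation gives
\[
\Delta u_d=\partial_tu_d+\kappa\nabla\cdot(u_dV)-ru_d+\mu u_d^2 .
\]
The right side is locally in $L^2(H^{-1})$. So $u_d$ is locally in $L^2(H^1)$, which contradicts its jump across $\partial D'$.

\textbf{Step 2:} Choice of a point and of a scale.

Fix $t_1<t_3<t_4<t_2$, and $0<\varrho_0\le R/4$ with $16\varrho_0^2<t_3-t_1$. Apply the weak $(1,1)$ inequality for the parabolic maximal function to $|u_k-u_d|^21_{\mathcal O}$ and to $|\nabla w_k|^21_{\mathcal O}$. It gives points $(\tau_k,x_k)\in(t_3,t_4)\times B(0,R/4)$ such that, with $C_\varrho=(\tau_k-16\varrho^2,\tau_k)\times B(x_k,\varrho)$,
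\begin{equation}\label{max}
\sup_{\varrho\le\varrho_0}\varrho^{-4}\iint_{C_\varrho}|u_k-u_d|^2\to0,\qquad\sup_{\varrho\le\varrho_0}\varrho^{-4}\iint_{C_\varrho}|\nabla w_k|^2\le C .
\end{equation}
Let $\Lambda_k(\varrho)=\theta_k(\tau_k-\varrho^2,x_k)$. By Step 1, $\Lambda_k\to\infty$ uniformly on $[0,4\varrho_0]$. Let $\varrho_k\in(0,\varrho_0]$ be the largest number such that
\[
\Lambda_k(4\varrho)\ge\tfrac12\Lambda_k(2\varrho)\qquad\text{for all }\varrho\le\varrho_k .
\]
If $\varrho_k<\varrho_0$, equality holds at $\varrho_k$. We may assume that $\varrho_k$ converges and that $(\tau_k,x_k)\to(\tau_*,x_*)$.

\textbf{Step 3:} The rescaled signal becomes stationary.

Define
\[
\tilde\theta_k(s,y)=\theta_k(\tau_k+\varrho_k^2s,\,x_k+\varrho_ky)/\Lambda_k(2\varrho_k).
\]
Then $\tilde\theta_k(-4,0)=1$ and $\tilde\theta_k(-1,0)\le2$. By Harnack's inequality, a subsequence converges smoothly on compact subsets of $(-\infty,-1)\times B(0,1)$ to a solution $\tilde\theta$ of the heat equation.

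Rescale the cell equation in the same way and divide it by $\Lambda_k(2\varrho_k)$. By \eqref{max}, the rescaled densities converge in $L^2((-16,0)\times B(0,1))$ to a positive function of $s$ alone. Again by \eqref{max}, all terms except the one containing $\nabla\tilde\theta_k$ tend to zero in the sense of distributions. Hence $\partial_s\tilde\theta=\Delta\tilde\theta=0$ in $(-16,-1)\times B(0,1)$.

In particular, $\tilde\theta_k(-16,0)\to1$. This excludes the equality case in Step 2, so $\varrho_k=\varrho_0$ for large $k$. By Harnack's inequality, a subsequence of $\theta_k/\Lambda_k(2\varrho_0)$ then converges in $(-\infty,\tau_*-\varrho_0^2)\times D$. Its limit $\theta$ is a nonnegative solution of the heat equation that vanishes for $t\le0$. At the time $t_5=\tau_*-4\varrho_0^2$, it equals $1$ at $x_*$ and is harmonic near $x_*$. By analyticity, $\theta(t_5)$ is harmonic in all of $D$. It is therefore positive in $D$.

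\textbf{Step 4:} Contradiction.

Fix $R'<R$. Let $\phi_1,\phi_2$ be the first two radial Dirichlet eigenfunctions of $B(0,R')$, normalized to have integral $1$. Their eigenvalues are $\lambda_i=j_i^2/R'^2$, where $j_1=2.4048\ldots$ and $j_2=5.5200\ldots$ are the first zeros of the Bessel function $J_0$. Let $q(t)\ge0$ be the mean value of $\theta(t)$ on $\partial B(0,R')$. Green's formula gives
\[
\frac d{dt}\int\theta\phi_i=-\lambda_i\int\theta\phi_i+\lambda_iq .
\]
By the mean value property at time $t_5$,
\[
0<\theta(t_5,0)=\int\theta(t_5)\phi_i=\int_0^{t_5}\lambda_ie^{-\lambda_is}q(t_5-s)\,ds,\qquad i=1,2 .
\]
We have $\log(j_2^2/j_1^2)/(j_2^2-j_1^2)=0.0673\ldots>1/15$ and $t_5<R^2/15$. So, for $R'$ close to $R$, we have $\lambda_2e^{-\lambda_2s}>\lambda_1e^{-\lambda_1s}$ on $[0,t_5]$. The two integrals then cannot be equal and positive. \qed

\section{Proof of Theorem \ref{T3}}\label{sec:T3}

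\subsection{Amplification of the background by bounded controls}

\begin{lemma}\label{amp}
Let $M_1>M_*$. There are $L>3$, $K>1$, $C_1>0$, a disc $B\Subset\Omega_c$ and a positive continuous function $\Theta$ on $[0,\infty)\times\bO$, smooth in $x$ and piecewise smooth in $t$, such that $\partial_n\Theta=0$ and
\begin{gather*}
\Theta(0)=1,\qquad\Theta=Ke^{L-t}\ \text{ on }[L-1,L],\qquad\Theta(t+L)=K\Theta(t),\\
-C_1\Theta\,1_{\Omega_c}\le\cL\Theta\le M_1\Theta\,1_{\Omega_c},\qquad\nabla\Theta=0\ \text{ in }B .
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1:} From one constant to a larger one.

Fix $M_0\in(M_*,M_1)$. By the definition of $M_*$, there are $\phi\in H^1(\Omega)$ and $f_0\in C_c^\infty(\Omega_c)$ with $0\le f_0\le M_0$ and $\int_\Omega f_0\phi^2>\|\phi\|_{H^1}^2$. Hence the top Neumann eigenvalue $\lambda$ of $\Delta+f_0$ is larger than $1$.

Set $Z=1$ on $[0,1]$, solve $\partial_tZ=\Delta Z+f_0Z$ on $[1,1+\ell]$, and continue by Lemma \ref{heat}. Put $L=\ell+\ell_0+3$. On $[L-2,L]$, the function $Z$ equals a constant $K_0$, the mean value of $Z(1+\ell)$. Comparison with the positive eigenfunction gives $K_0\ge ce^{\lambda\ell}$. Fix $\ell$ so large that $K:=K_0e^{-L}>1$.

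The function $Z$ is positive and piecewise smooth. We claim that
\begin{equation}\label{Zin}
\partial_tZ-\Delta Z\le M_0Z,\qquad\partial_tZ\le M_0Z .
\end{equation}
For $t\ge\ell+\ell_0$, both inequalities follow from the last estimate of Lemma \ref{heat}, since $M_0>1$. Before that time the first one is clear. For the second, note that on $[1,1+\ell]$ and on $[1+\ell,\ell+\ell_0]$ the function $M_0Z-\partial_tZ$ solves the same equation as $Z$. It starts from $M_0-f_0\ge0$, and its jump at $t=1+\ell$ is $f_0Z\ge0$. So it is nonnegative.

\textbf{Step 2:} Flattening near a point.

Assume that $0\in\Omega_c$, and let $a(t)=Z(t,0)$. Let $\chi_\delta(x)=\chi(x/\delta)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ for $|x|\le1$ and $\chi=0$ for $|x|\ge2$. Let $\beta\ge0$ be smooth and radial, equal to $1$ for $1\le|x|\le2$, and supported in $\{1/2<|x|<3\}$. Let $\alpha(t)\in[0,1]$ be smooth, with $\alpha(0)=0$, $\alpha=1$ on $[1,L-2]$ and $\alpha=0$ on $[L-1,L]$. Since $Z$ is spatially constant for $t\notin[1,L-2]$, there is $C_0$, independent of small $\delta$, such that
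\[
\mathcal R:=2\nabla\chi_\delta\cdot\nabla Z+(Z-a)\Delta\chi_\delta\le C_0\,\alpha(t)\,\delta^{-1}\beta(x/\delta).
\]
Fix $\chi_0\in C_c^\infty(\Omega_c)$ equal to $1$ near $0$, and set
\[
N(x)=\frac{C_0}{2\pi\delta}\,\chi_0(x)\int_{\mathbb R^2}\log|x-y|\,\beta(y/\delta)\,dy .
\]
Then $\|N\|_\infty=O(\delta|\log\delta|)$ and $\Delta N=C_0\delta^{-1}\beta(x/\delta)+O(\delta)$. In $B=B(0,\delta/2)$, the function $N$ is radial and harmonic, hence constant.

Put $\tilde Z=(1-\chi_\delta)Z+\chi_\delta a+\alpha N$. As $\delta\to0$, we have $\tilde Z\to Z$ uniformly. By \eqref{Zin},
\begin{align*}
\partial_t\tilde Z-\Delta\tilde Z&=(1-\chi_\delta)(\partial_tZ-\Delta Z)+\chi_\delta a'+\mathcal R-\alpha\Delta N+\alpha'N\\
&\le M_0\tilde Z+o(1).
\end{align*}
For small $\delta$, the function $\tilde Z$ is positive and the right side is at most $M_1\tilde Z$. Set $\Theta=e^{-t}\tilde Z$ on $[0,L]$, and extend it by $\Theta(t+L)=K\Theta(t)$. The quotient $\cL\Theta/\Theta$ is periodic in time and bounded, which gives $C_1$.
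\end{proof}

\subsection{Proof of part (i)}
Fix $M_1\in(M_*,M)$ and take $\Theta$ from Lemma \ref{amp}. Consider any regular state with $c:=\min v_0>0$.

\textbf{Step 1:} A refuge for the cells.

Take $\zeta_0\in C_c^\infty(B)$ equal to $1$ on a smaller disc $B'$, and a nonzero $\phi\in C_c^\infty(B')$ with $\phi\ge0$. Let $\Psi=\Lambda\phi/\kappa$, and let $\zeta$ be the positive multiple of $\zeta_0$ for which $\sigma=\zeta^2e^{\kappa\Psi}$ has integral $1$. For a large fixed $\Lambda$,
\begin{equation}\label{trap}
\int_\Omega e^{\kappa\Psi}|\nabla\zeta|^2=\frac{\int_\Omega|\nabla\zeta_0|^2}{\int_\Omega\zeta_0^2e^{\Lambda\phi}}\le\frac r4 .
\end{equation}
Let $\alpha$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\theta=c\,\Theta+\alpha(t-t_1)\Psi,\qquad g=\cL\theta .
\]
Since $\min\Theta(t)\to\infty$, for large $t_1$ we have $\theta>0$ and $-(C_1+1)\theta\le g\le M\theta$.

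Let $(u,v)$ solve \eqref{KSa} with this control. Then $w=v-\theta$ satisfies $\cL w=u$ and $w(0)\ge0$. So $v\ge\theta$, and $(u,v)$ solves \eqref{KS} with a control $f=g/v$ such that
\begin{equation}\label{box}
-C_1-1\le f\le M .
\end{equation}

\textbf{Step 2:} Survival of the population.

The mass $m(t)$ is bounded by $\max\{m(0),m_\infty\}$. By \eqref{mass}, $\mu\int_t^{t+1}\|u\|^2\le e^rm(t)$. Hence $\|w\|_{H^1}$ is bounded on $[0,\infty)$, by \eqref{H1}.

Suppose that $m(t)\to0$. The same estimates then give $\|w(t)\|_{H^1}\to0$. By Lemma \ref{log} and \eqref{trap}, $\int_\Omega\sigma\log u\to+\infty$. This is impossible, since $\log u\le u$. Thus $\limsup_{t\to\infty}m(t)>0$. Because $m'\le rm$, there are integers $j_k\to\infty$ with $m(j_kL)\to m_*>0$.

\textbf{Step 3:} Tracking one history.

On $[j_kL-1,j_kL]$ we have
\[
v=cK^{j_k}e^{j_kL-t}+(w+\Psi),
\]
and $(u,w+\Psi)$ solves \eqref{KSa} with the fixed control $\Psi-\Delta\Psi$. So Lemma \ref{transfer} applies with $A_k=cK^{j_k}$. Given $0<m<m_\infty$, choose $T_1$ with $Y(T_1;m_*)\ge m$.

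We conclude that, from any regular state with positive chemical, any $u_d\in\cH_T(m)$ can be tracked with any accuracy on some later interval. The control satisfies \eqref{box}, and the final state is again regular with positive chemical.

\textbf{Step 4:} Concatenation.

Let $\mathcal A_T=\bigcup_{0\le m\le m_\infty}\cH_T(m)$. By Step 1 of Section \ref{sec:end}, and since $\cH_T(0)=\{0\}$, the histories with $0<m<m_\infty$ are dense in $\mathcal A_T$. For each integer $T$ choose a countable dense family of such histories. List all of them in one sequence, in which each appears infinitely often.

Take $f=0$ on $(0,1)$. Then apply Step 3 repeatedly, tracking the $k$-th history with accuracy $1/k$. The resulting control satisfies \eqref{box}, and $\mathcal A_T\subset\omega_T(u)$ for every integer $T$. Every history can be extended to a longer interval, so this holds for all $T>0$. The reverse inclusion follows by passing to the limit in the mass balance, since $\limsup_{t\to\infty}m(t)\le m_\infty$. \qed

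\subsection{Proof of part (ii)}
We may assume that $M\ge0$. Let $\nu=1-M/M_*>0$. Testing the chemical equation with $v$ and using the definition of $M_*$, we obtain
\[
\frac d{dt}\|v\|^2+\nu\|v\|_{H^1}^2\le\nu^{-1}\|u\|^2 .
\]
The mass balance gives $\limsup_{t\to\infty}\mu\int_t^{t+T}\|u\|^2\le m_\infty(1+rT)$. Therefore
\[
\limsup_{t\to\infty}\int_t^{t+T}\|\nabla v\|^2\le C(1+T),
\]
with $C$ independent of the data and of the control. Testing the cell equation with $1/(1+u)$ yields
\[
\frac12\|\nabla\log(1+u)\|^2\le\frac d{dt}\int_\Omega\log(1+u)+\frac{\kappa^2}2\|\nabla v\|^2+\mu\int_\Omega u .
\]
Integrate over $(t,t+T)$ and use $0\le\log(1+u)\le u$. The bound for the elements of $\omega_T(u)$ follows by weak lower semicontinuity. Finally, $1_E\notin H^1(\Omega)$ when $0<|E|<|\Omega|$, because $\Omega$ is connected. \qed

\begin{thebibliography}{99}

\bibitem{ABM} Apraiz, J., B\'arcena-Petisco, J.A., Mu\~noz-Matute, J.: Tracking controllability on moving targets for parabolic equations. arXiv:2603.28449 (2026).

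\bibitem{BZ} B\'arcena-Petisco, J.A., Zuazua, E.: Tracking controllability for the heat equation. arXiv:2310.00314 (2023).

\bibitem{BGPR} Braz e Silva, P., Guill\'en-Gonz\'alez, F., Perusato, C.F., Rodr\'iguez-Bellido, M.A.: Bilinear optimal control for weak solutions of the Keller-Segel logistic model in $2D$ domains. arXiv:2206.15111 (2022).

\bibitem{CG} Chaves-Silva, F.W., Guerrero, S.: A uniform controllability result for the Keller-Segel system. Asymptot. Anal. 92, 313--338 (2015).

\bibitem{Coron} Coron, J.-M.: Control and nonlinearity. AMS, Providence (2007).

\bibitem{DV} Donsker, M.D., Varadhan, S.R.S.: On a variational formula for the principal eigenvalue for operators with maximum principle. Proc. Nat. Acad. Sci. USA 72, 780--783 (1975).

\bibitem{EGP} Enciso, A., Garc\'ia-Ferrero, M.\'A., Peralta-Salas, D.: Approximation theorems for parabolic equations and movement of local hot spots. Duke Math. J. 168, 897--939 (2019).

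\bibitem{FI} Fursikov, A.V., Imanuvilov, O.Yu.: Controllability of evolution equations. Lecture Notes Series 34, Seoul National University (1996).

\bibitem{GH} Glass, O., Horsin, T.: Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches. J. Math. Pures Appl. 93, 61--90 (2010).

\bibitem{GMR} Guill\'en-Gonz\'alez, F., Mallea-Zepeda, E., Rodr\'iguez-Bellido, M.A.: Optimal bilinear control problem related to a chemo-repulsion system in 2D domains. ESAIM Control Optim. Calc. Var. 26, Paper No. 29 (2020).

\bibitem{GPRT} Guill\'en-Gonz\'alez, F., Palmero-Ramos, F., Rodr\'iguez-Bellido, M.A., Tierra, G.: A new optimal control algorithm for the Keller-Segel problem. arXiv:2603.18889 (2026).

\bibitem{GZ} Guo, B.-Z., Zhang, L.: Local exact controllability of a parabolic system of chemotaxis. arXiv:1303.4581 (2013).

\bibitem{Jones} Jones, B.F., Jr.: An approximation theorem of Runge type for the heat equation. Proc. Amer. Math. Soc. 52, 289--292 (1975).

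\bibitem{Kha} Khapalov, A.Y.: Controllability of partial differential equations governed by multiplicative controls. Lecture Notes in Math. 1995, Springer (2010).

\bibitem{KNRT} Koike, K., Nersesyan, V., Rissel, M., Tucsnak, M.: Relaxation enhancement by controlling incompressible fluid flows. arXiv:2506.22233 (2025).

\bibitem{Lie} Lieberman, G.M.: Second order parabolic differential equations. World Scientific (1996).

\bibitem{LTZ} Loh\'eac, J., Tr\'elat, E., Zuazua, E.: Minimal controllability time for the heat equation under unilateral state or control constraints. Math. Models Methods Appl. Sci. 27, 1587--1644 (2017).

\bibitem{MMP} Michel, P., Mischler, S., Perthame, B.: General relative entropy inequality: an illustration on growth models. J. Math. Pures Appl. 84, 1235--1260 (2005).

\bibitem{RY} Ryu, S.-U., Yagi, A.: Optimal control of Keller-Segel equations. J. Math. Anal. Appl. 256, 45--66 (2001).

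\bibitem{SWY} Simpor\'e, Y., Warma, M., Yapu, L.P.: Optimal control via chemotactic sensitivity of a logistic Keller-Segel model. arXiv:2609.18030 (2026).

\bibitem{TY} Tao, Q., Yang, Y.: Small-time global boundary controllability of chemotaxis--fluid systems under nonnegativity constraints. arXiv:2611.39578 (2026).

\bibitem{TZ} Tao, Q., Zhang, M.: Exact controllability to nonnegative trajectory for a chemotaxis system. arXiv:2109.02305 (2021).

\bibitem{Win} Winkler, M.: Aggregation vs. global diffusive behavior in the higher-dimensional Keller-Segel model. J. Differential Equations 248, 2889--2905 (2010).

\end{thebibliography}
\end{document}
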